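# LAYERWIDTH: A Sharp Complexity Threshold at Half the Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopkins showed that computing the layerwidth of a directed acyclic graph (DAG) is NP-hard, and proposed an anytime search for narrow layer decompositions. We determine what width a polynomial-time method can guarantee, as a fraction of the number $n$ of variables. First, we show that for every fixed $\varepsilon>0$ it is NP-hard to distinguish layerwidth at most $\varepsilon n$ from layerwidth above $(1/2-\varepsilon)n$, even for DAGs of maximum degree 3 with one root and one sink. This rests on OpenAI's recent hardness theorem for uniform sparsest cut, as stated by Bonnet, or alternatively on the Small-Set Expansion Hypothesis. Next we show unconditionally that whether the layerwidth is at most $k$ can be decided exactly in polynomial time when $k\ge n/2+n/\log n$. Thus the constant $1/2$ is optimal. Finally, on the same basis as the first result, we show that the bandwidth of a DAG has no such threshold: distinguishing $\varepsilon n$ from $(1-\varepsilon)n$ is NP-hard.

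## 1 INTRODUCTION

Eiter and Lukasiewicz [5] showed that several queries about causes and explanations become tractable when the causal diagram can be cut into a chain of small blocks. Hopkins [7] called the least possible block size the *layerwidth* of the DAG. He proved that computing it is NP-hard, compared it with treewidth and bandwidth, and gave a branch-and-bound algorithm that can be stopped early and used as a heuristic.

These results raise several questions. If such an algorithm is stopped after polynomial time, what can it promise? Given a DAG on $n$ variables whose layerwidth is a tiny fraction of $n$, can we at least find a decomposition of width $n/10$? For which fractions of $n$ can the problem be solved exactly?

Known results on related parameters do not settle these questions. Constant-factor approximation is NP-hard for undirected bandwidth, by Dubey, Feige and Unger [4], and for treewidth, by Bonnet [3]. Such statements bound a ratio. They leave open that a sufficiently small optimum always lets us find a solution of width $n/10$.

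We show that the answers change at one half. Fix $0<\alpha\le\beta<1$, and consider distinguishing layerwidth at most $\alpha n$ from layerwidth above $\beta n$. This takes polynomial time if $\beta>1/2$, even when $\alpha=\beta$. It is NP-hard if $\beta<1/2$, however small $\alpha$ is. For the bandwidth of a DAG, the same problem is NP-hard for all $\alpha$ and $\beta$. To our knowledge, neither gap was known before, even under the Small-Set Expansion Hypothesis.

The two gaps depend on one external hardness theorem, for uniform sparsest cut [9], in the form recorded by Bonnet [3]. These are recent preprints, and we use the theorem as a black box. We also explain how the Small-Set Expansion Hypothesis can replace it. The algorithm needs no assumption.

We start by recasting layer decompositions as integer labellings. Section 3 proves the lower bound (Theorem 7). Section 4 gives the matching algorithm (Theorem 8), and Section 5 treats bandwidth (Theorem 11).

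## 2 LAYER DECOMPOSITIONS AND LEVEL FUNCTIONS

Let $G=(V,A)$ be a DAG with $n$ variables. A *layer decomposition* [5, 7] is a list $((T^0,S^0),\dots,(T^k,S^k))$ with the following properties, where $S^{-1}=T^{k+1}=\emptyset$.

D1. The *blocks* $T^0,\dots,T^k$ partition $V$.

D2. Each *interface* $S^i$ is a subset of $T^i$.

D3. No arc joins $T^0\cup\dots\cup T^{i-1}\cup(T^i\setminus S^i)$ to $T^{i+1}\cup\dots\cup T^k$, in either direction.

D4. The children of variables in $S^i$ lie in $(T^i\setminus S^i)\cup S^{i-1}$.

D5. The parents of variables in $S^i$ lie in $T^{i+1}$.

The *width* is the size of the largest block, and the layerwidth $\mathrm{lw}(G)$ is the least width of a layer decomposition. We count $T^0$ in the width, as the examples in [7] do.

Call two variables *co-parents* if they have a common child. A *level function* is a map $b:V\to\mathbb Z$ such that co-parents have equal values and $b(u)-b(v)\in\{0,1\}$ for every arc $u\to v$. Its *levels* are the sets $b^{-1}(i)$.

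**Theorem 1** *An ordered partition of $V$ is the block sequence of a layer decomposition if and only if it is the sequence of nonempty levels of a level function. The interfaces can be chosen to contain all roots.*

**Proof** Take a layer decomposition and an arc $u\to v$ with $u\in T^j$ and $v\in T^i$. If $v\in S^i$, then $j=i+1$ by D5. Suppose $v\notin S^i$. Then D3 excludes $j>i$. The case $j<i$ is excluded by D3 if $u\notin S^j$, and by D4 if $u\in S^j$. So $j=i$. In both cases $j$ depends only on $v$, so the block index is a level function.

Conversely, renumber the nonempty levels of a level function as $T^0,\dots,T^k$. The new index is again a level function. Let $S^i$ consist of the variables of $T^i$ with no parent in $T^i$. Every arc either stays inside some $T^i$ and ends outside $S^i$, or goes from some $T^{i+1}$ to $S^i$. This gives D3, D4 and D5. ∎

For example, take a chain $x_1\to\dots\to x_W\to x_*$ and add the arc $x_1\to x_*$. Levels cannot increase along the chain, and $x_1$ and $x_W$ are co-parents. Hence $x_1,\dots,x_W$ always share a block. Hopkins uses this DAG to separate layerwidth from treewidth. We will use it to simulate a variable of weight $W$.

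## 3 COMPLEXITY RESULTS

Our reduction starts from the following promise problem. Here $h$ and $K$ are fixed positive integers, and $\eta=1/40000$.

**CUT GAP$(h,K)$**

INSTANCE: A finite set $U$, a nonempty list $P$ of elements of $U$, and a nonempty list $E$ of pairs of elements of $U$. Repetitions are allowed. For $I\subseteq U$, let $\mu(I)$ be the fraction of entries of $P$ in $I$, and let $c(I)$ be the fraction of entries of $E$ with exactly one end in $I$.

QUESTION: Which of the following holds?

- *Positive:* some $I$ has $\eta\le\mu(I)\le1-\eta$ and $Kc(I)\le1$.
- *Negative:* every $I$ has $Kc(I)\ge h\,\mu(I)(1-\mu(I))-1$.

**Theorem 2** (OpenAI [9], Bonnet [3]) *For every $h$ there is a $K$ such that CUT GAP$(h,K)$ is NP-hard.*

**Proof** We only translate the statement. By [3, Lemma 3], for every fixed integer $h'\ge1$ there are a constant $W$ and a polynomial-time map from 3-CNF formulas to graphs on $\nu\ge2$ vertices, with nonnegative rational edge weights of total at most $W$, such that:

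- if the formula is satisfiable, some cut of weight at most 1 has at least $\eta\nu$ vertices on each side;
- otherwise, the cut defined by any vertex set $I$ has weight at least $h'|I|(\nu-|I|)/\nu^2$.

Take $h'=2h$ and an integer $K\ge(W+1)/2$. Let $P$ list every vertex once. Let $E$ list each edge of weight $w$ exactly $\lceil\nu^2w\rceil$ times, and pad $E$ with pairs $(u,u)$ to length $2K\nu^2$. Rounding adds fewer than $\nu^2$ entries. Hence a cut of weight $w$ satisfies $w/2\le Kc(I)\le(w+1)/2$, which gives both cases. ∎

Theorem 2 also follows, independently of [3, 9], from the Small-Set Expansion Hypothesis. Under that hypothesis, the main theorem of Raghavendra, Steurer and Tulsiani [11], applied with two parts, gives the following. For every $\tau>0$ there is a $c_\tau>0$ such that, for all small $\xi>0$, it is NP-hard to distinguish these two kinds of weighted graph:

- some set of volume $1/2$ cuts at most a $2\xi$ fraction of the edge weight;
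- every set of volume in $[\tau,1-\tau]$ cuts at least a $c_\tau\sqrt\xi$ fraction.

Take $\tau=1/(2h)$ and $\xi=1/(3K)$, with $K$ large. Let $P$ and $E$ approximate the volume and the edge weights within total variation distance $\xi$. The first kind of graph then gives a positive instance. For the second kind, the negative condition is trivial unless $1/h<\mu(I)<1-1/h$, and in that range $Kc(I)\ge K(c_\tau\sqrt\xi-\xi)\ge h$.

The difficulty in using Theorem 2 is that a sparse cut still cuts some edges, whereas a level function may not violate a single constraint. We bridge this in two steps.

The first step builds a chain of relations in which the cut edges cause only a slow drift. Gaps for such layered structures were conjectured by Bazzi and Norouzi-Fard [1] for use in scheduling, and Jansen and Ohnesorge [8, Lemma 15] recently derived one from Bonnet's result. We prove the form that we need in full, but claim no novelty for the existence of a layered gap.

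A chain alone does not force a wide block, because its stages can be laid out one after another. The second step, which is the main new idea, turns the chain into a relation on a single set, with no exceptional elements.

Fix $\delta=1/d$ for an integer $d\ge3$, and put
$$L=2d^2,\qquad \lambda=\delta/L,\qquad a=1200/\lambda,\qquad h=48a^2/\lambda^2 .$$
Take $K$ from Theorem 2, and then put
$$s=4LK/\lambda^2,\qquad r=Ks,\qquad R=(L-1)r,\qquad m=a^2s^2 .$$
All of these are constants depending only on $\delta$, and all except $\lambda$ are integers.

Given an instance of CUT GAP$(h,K)$, let $\Omega=P^m\times E^R$, with the uniform distribution. Repeated list entries count as distinct. For $\omega=(u_1,\dots,u_m;e_1,\dots,e_R)\in\Omega$ and $0\le j\le R$, define the *score* of a set $I\subseteq U$ by
$$\varphi_{\omega,j}(I)=\sum_{i=1}^m[u_i\in I]+\sum_{i\le j}[\text{some end of }e_i\text{ is in }I]+\sum_{i>j}[\text{both ends of }e_i\text{ are in }I].$$
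Passing from $j-1$ to $j$ raises the score by one if $I$ cuts $e_j$, and otherwise leaves it unchanged.

For $0\le t\le L-2$, write $\omega\to_t\omega'$ if
$$\varphi_{\omega,tr}(I)\le\varphi_{\omega',(t+1)r}(I)+s\qquad\text{for all }I\subseteq U .$$
The set $\Omega$ has polynomial size. Each comparison involves only a constant number of elements of $U$, so all these relations can be computed in polynomial time.

**Theorem 3** *For a positive instance, there are sets $\Gamma_0,\dots,\Gamma_{L-1}\subseteq\Omega$, each of probability between $\delta/2$ and $\delta$, such that $\omega\in\Gamma_t$ and $\omega\to_t\omega'$ imply $\omega'\in\Gamma_{t+1}$.*

**Proof** Let $I$ witness that the instance is positive, and put $Y_t(\omega)=\varphi_{\omega,tr}(I)+ts$. Let $\theta$ be the largest integer with $\Pr[Y_0\ge\theta]\ge\delta/2$, and put $\Gamma_t=\{Y_t\ge\theta\}$.

If $\omega\to_t\omega'$, then $Y_{t+1}(\omega')\ge Y_t(\omega)$, which proves the implication. Since $Y_t\ge Y_0$, we also have $\Pr[\Gamma_t]\ge\delta/2$.

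For the upper bound, let $D=Y_{L-1}-Y_0$. This is $(L-1)s$ plus the number of pairs $e_i$ cut by $I$. It depends only on $e_1,\dots,e_R$, and
$$\mathbb E[D+1]\le(L-1)s+R/K+1\le2Ls .$$
Conditional on $e_1,\dots,e_R$, the variable $Y_0$ is a constant plus a binomial variable with parameters $m$ and $\rho=\mu(I)$. By the standard bound on binomial probabilities, it takes each value with probability at most $(m\rho(1-\rho))^{-1/2}\le300/(as)$. Since $Y_t\le Y_0+D$,
$$\Pr[\Gamma_t]\le\Pr[Y_0\ge\theta+1]+\Pr[\theta-D\le Y_0\le\theta]\le\frac\delta2+\frac{600L}{a}=\delta .\qquad∎$$

For negative instances we use the Efron–Stein inequality [12]. If $Z$ is a function of independent random variables, and $Z^{(i)}$ is its value after the $i$th variable is resampled, then
$$\operatorname{Var}Z\le\tfrac12\sum_i\mathbb E\big[(Z-Z^{(i)})^2\big].$$

**Theorem 4** *For a negative instance, let $0\le t\le L-2$, and let $B,C\subseteq\Omega$ each have probability at least $\lambda$. Then $\omega\to_t\omega'$ for some $\omega\in B$ and $\omega'\in C$.*

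**Proof** Suppose not. For an integer-valued function $\varphi$ on the subsets of $U$, define
$$\Delta(\varphi)=\min_{\omega\in B}\ \max_{I\subseteq U}\big(\varphi_{\omega,tr}(I)-\varphi(I)\big),\qquad F(\varphi)=s-\min\{s,\max\{0,\Delta(\varphi)\}\}.$$
Then $F$ takes values in $\{0,\dots,s\}$ and is nondecreasing in the pointwise order. Moreover,
$$|F(\varphi)-F(\varphi')|\le\max_I|\varphi(I)-\varphi'(I)|. \tag{1}$$

Put $F_j(\omega)=F(\varphi_{\omega,j})$. We have $F_{tr}=s$ on $B$ by definition, and $F_{(t+1)r}=0$ on $C$ by our supposition. Since $F_j(\omega)$ is nondecreasing in $j$,
$$F_j=s\text{ on }B\quad\text{and}\quad F_j=0\text{ on }C\qquad\text{for }tr\le j\le(t+1)r. \tag{2}$$

We will show that
$$\mathbb E[F_j-F_{j-1}]\ge2/K\qquad\text{for }tr<j\le(t+1)r. \tag{3}$$
Summing (3) over these $r=Ks$ values of $j$ gives an increase of at least $2s$. This is impossible, because $0\le F\le s$.

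Fix such a $j$. Let $\psi$ be the random function obtained from $\varphi_{\omega,j}$ by deleting the term for $e_j$. Note that $\psi$ is independent of $e_j$. For $u\in U$, write $\chi_u(I)=[u\in I]$. By monotonicity and (1), the difference $F(\psi+\chi_u)-F(\psi)$ is 0 or 1. Let $I_\psi$ be the set of $u$ for which it is 1.

We first show that $I_\psi$ is reasonably balanced on average. Draw one more independent entry $u_0$ from $P$, and put $Z=F(\psi+\chi_{u_0})$. By (1), $|Z-F_j|\le1$. By (2), $Z\ge s-1$ when $\omega\in B$, and $Z\le1$ when $\omega\in C$. Taking an independent copy $Z'$ and using $s\ge4$, we get
$$\operatorname{Var}Z=\tfrac12\mathbb E[(Z-Z')^2]\ge\lambda^2(s-2)^2\ge\lambda^2s^2/4 .$$

Now apply the Efron–Stein inequality. Resampling one pair $e_i$ changes $Z$ by at most 1, so the pairs together contribute at most $R/2\le\lambda^2s^2/8$. Given $\psi$, we have $Z=F(\psi)+[u_0\in I_\psi]$. So $u_0$ contributes exactly
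$$\kappa=\mathbb E\big[\mu(I_\psi)(1-\mu(I_\psi))\big].$$
The function $Z$ is symmetric in $u_0,\dots,u_m$, so each of these variables contributes $\kappa$. Hence $(m+1)\kappa\ge\lambda^2s^2/8$. Since $m+1\le2a^2s^2$,
$$\kappa\ge\frac{\lambda^2}{16a^2}=\frac3h. \tag{4}$$

Finally, suppose that $e_j$ has one end $u\in I_\psi$ and one end $v\notin I_\psi$. Pointwise, $\varphi_{\omega,j}\ge\psi+\chi_u$ and $\varphi_{\omega,j-1}\le\psi+\chi_v$. Therefore $F_j\ge F(\psi)+1$ and $F_{j-1}\le F(\psi)$. In all other cases we still have $F_j\ge F_{j-1}$. The independence of $e_j$ and $\psi$, the negative condition and (4) now give
$$\mathbb E[F_j-F_{j-1}]\ge\mathbb E[c(I_\psi)]\ge\frac{h\kappa-1}{K}\ge\frac2K .$$
This proves (3). ∎

We now close the chain. Picture a queue of $L$ samples, one at each stage. In one move, every sample advances a stage along its relation, the last sample leaves, and an arbitrary new sample enters. The move resembles an arc of a de Bruijn graph. For a positive instance, we label a queue by the first stage $t$ whose sample lies in $\Gamma_t$. In one move this label can drop sharply, but it can rise by at most one.

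**Theorem 5** *Given Theorem 2, for every $\delta=1/d$ with $d\ge3$ there is an $L$ such that it is NP-hard to distinguish the following cases for a digraph $Q$ on a vertex set $X$, with loops allowed.*

- *Positive: some $f:X\to\{0,\dots,L\}$ takes each value at most $\delta|X|$ times and satisfies $f(y)\le f(x)+1$ for every arc $(x,y)$.*
- *Negative: for all $B,C\subseteq X$ of size at least $\delta|X|$, some arc goes from $B$ to $C$.*

**Proof** Let $X=\Omega^L$. Put an arc from $x=(\omega_0,\dots,\omega_{L-1})$ to $y=(\omega'_0,\dots,\omega'_{L-1})$ if
$$\omega_t\to_t\omega'_{t+1}\qquad\text{for all }0\le t\le L-2 .$$
This digraph can be built in polynomial time.

For a positive instance, let $f(x)$ be the least $t$ with $\omega_t\in\Gamma_t$, or $L$ if there is none. A value $t<L$ has probability at most $\Pr[\Gamma_t]\le\delta$. The value $L$ has probability at most $(1-\delta/2)^L\le e^{-d}\le\delta$. Now let $(x,y)$ be an arc. If $f(x)=t\le L-2$, then $\omega'_{t+1}\in\Gamma_{t+1}$ by Theorem 3, so $f(y)\le t+1$. If $f(x)\ge L-1$, then $f(y)\le L\le f(x)+1$.

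For a negative instance, we use the following claim. If each of $k$ relations on $\Omega$ joins every two sets of probability at least $\lambda$, then their coordinatewise product joins every two sets $B,C\subseteq\Omega^k$ of probability at least $k\lambda$.

The claim is trivial for $k=1$. For $k>1$, let $B'$ consist of the first coordinates whose fibre in $B$ has probability at least $(k-1)\lambda$. Then $k\lambda\le\Pr[B']+(k-1)\lambda$, so $\Pr[B']\ge\lambda$. Define $C'$ in the same way. Choose a related pair in $B'\times C'$, and apply induction to their fibres.

Now take $B,C\subseteq X$ of probability at least $\delta=L\lambda$. Project $B$ onto coordinates $0,\dots,L-2$, and project $C$ onto coordinates $1,\dots,L-1$. Projection does not decrease probability. By Theorem 4 and the claim, the projections contain a pair related by $\to_0,\dots,\to_{L-2}$. Any preimages of this pair in $B$ and $C$ form an arc. ∎

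It remains to express such inequalities by a DAG. A *constraint* on a set $X$ is an inequality $f(y)\le f(x)+\sigma$, where $x\ne y$ and $\sigma\in\{0,1\}$. The *degree* of a variable is its total number of parents and children.

**Theorem 6** *Suppose we are given $M$ constraints on $X$, an integer $L\ge1$, and integers $W_x\ge M+2$ for $x\in X$, all in unary. In polynomial time we can build a DAG of maximum degree 3, with one root and one sink, whose variables are disjoint sets $V_x$ of size $W_x$ together with $\ell$ others. The number $\ell\ge M$ is polynomial in $|X|,M,L$ and independent of the $W_x$. Moreover:*

*(a) every level function is constant on each $V_x$, and these constants satisfy the constraints;*

*(b) every solution $f:X\to\{0,\dots,L\}$ extends to a level function that equals $f(x)$ on $V_x$, with the root in the highest level and the sink in the lowest.*

**Proof** For each $x$, take the chain $x_1\to\dots\to x_{W_x}\to x_*$ with the arc $x_1\to x_*$, and let $V_x=\{x_1,\dots,x_{W_x}\}$.

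For the $j$th constraint $f(y)\le f(x)+\sigma$, add a path $x_{j+1}\to p_1\to\dots\to p_L\to q$ through new variables. If $\sigma=0$, add the arc $y_{j+1}\to q$. If $\sigma=1$, add a path $y_{j+1}\to z\to q$ through a new variable $z$.

Add a binary out-tree with $|X|$ leaves, and join each leaf to its own $x_1$ by a directed path of $L$ arcs. Add a binary in-tree with $|X|+M$ leaves, and join each $x_*$ and each $q$ to its own leaf by a directed path of $L$ arcs. The graph is acyclic, and the claims about its degree, root, sink and size follow from the construction.

For (a), a level function $b$ is constant on $V_x$ by the example in Section 2. Call this constant $b(x)$. In the gadget for a constraint, one parent of $q$ has level at most $b(x)$, and the other has level at least $b(y)-\sigma$. The two levels are equal, so $b(y)\le b(x)+\sigma$.

For (b), give $V_x\cup\{x_*\}$ level $f(x)$, the out-tree level $L$, and the in-tree level 0. In each constraint gadget, give $p_L$, $q$ and $z$ (if present) level $\min\{f(x),f(y)\}$. This value lies between $f(y)-\sigma$ and $f(y)$. Each remaining path has $L$ arcs and must descend by between 0 and $L$ levels, so we can label it with steps of 0 or 1. Its internal variables have one parent and one child each, and none is a co-parent. The result is a level function. ∎

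**Theorem 7** *Given Theorem 2, for every fixed $0<\varepsilon<1/4$ it is NP-hard to distinguish $\mathrm{lw}(G)\le\varepsilon n$ from $\mathrm{lw}(G)>(1/2-\varepsilon)n$. This holds for DAGs of maximum degree 3 with one root and one sink.*

**Proof** Take $Q$ from Theorem 5 with $\delta\le\varepsilon/2$. Apply Theorem 6 with one constraint $f(y)\le f(x)+1$ for each arc $(x,y)$ that is not a loop. Give every $V_x$ the size $W=(\ell+2)/\delta$. Then $n=|X|W+\ell$ and $\ell\le\delta n$.

If $Q$ is positive, part (b) gives a level function whose levels have size at most $\delta|X|W+\ell\le2\delta n$.

Suppose $Q$ is negative. Take any level function $b$, viewed as a function on $X$ by part (a). Let $i$ be the least integer such that $B=\{x:b(x)\le i\}$ has at least $\delta|X|$ elements. No arc of $Q$ goes from $B$ to $C=\{x:b(x)\ge i+2\}$, so $|C|<\delta|X|$. By the choice of $i$, fewer than $\delta|X|$ elements lie below level $i$. Hence levels $i$ and $i+1$ together hold more than $(1-2\delta)|X|$ elements of $X$. One of these levels therefore has more than
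$$(1/2-\delta)|X|W\ge(1/2-\delta)(1-\delta)n\ge(1/2-2\delta)n$$
variables. ∎

Eiter and Lukasiewicz also require the cause to lie in the interface of the last block $T^k$, and the effect to lie in $T^0$. Theorem 7 covers this version too. Take the root as the cause and the sink as the effect. The narrow decomposition meets both requirements, by Theorems 1 and 6(b), and the lower bound holds for all decompositions.

## 4 COMPUTATION

We now show that the constant $1/2$ cannot be raised. Above one half, three blocks are enough, and the middle block can be minimized by a minimum cut. We then adjust the outer blocks by enumerating large items and moving small ones, a familiar device from knapsack algorithms.

Let $\succeq$ be the least reflexive and transitive relation on $V$ such that $u\succeq v$ whenever $u\to v$ is an arc or $u$ and $v$ are co-parents. A map $b$ is a level function exactly when
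$$b(u)\ge b(v)\ \text{ for all }u\succeq v,\qquad b(u)\le b(v)+1\ \text{ for all arcs }u\to v. \tag{5}$$
A *class* is a maximal set of variables related by $\succeq$ in both directions. Every level function is constant on each class.

Algorithm *ThreeBlocks*(DAG $G$, integer $k>n/2$):

1. Call a class *heavy* if it has more than $2k-n$ variables.

2. For each labelling of the heavy classes by $0,1,2$:

   (a) Let $H^+$ be the set of all $u$ with $u\succeq v$ for some $v$ labelled 2. Let $H^-$ be the set of all $u$ with $v\succeq u$ for some $v$ labelled 0. If $|H^+|>k$ or $|H^-|>k$, go to the next labelling.

   (b) Among the level functions $b:V\to\{0,1,2\}$ that agree with the labelling, find one minimizing $|b^{-1}(1)|$. If there is none, or the minimum exceeds $k$, go to the next labelling.

   (c) While $|b^{-1}(2)|>k$, move a $\succeq$-minimal class of $b^{-1}(2)\setminus H^+$ to level 1. While $|b^{-1}(0)|>k$, move a $\succeq$-maximal class of $b^{-1}(0)\setminus H^-$ to level 1. Return $b$.

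3. Return *nil*.

**Theorem 8** *Let $k>n/2$. If $\mathrm{lw}(G)\le k$, then ThreeBlocks returns a decomposition of width at most $k$ with at most three blocks. Otherwise it returns nil. Its running time is $3^{n/(2k-n)}\,\mathrm{poly}(n)$, which is polynomial for $k\ge n/2+n/\log n$.*

**Proof** We first check that any returned $b$ is a level function of width at most $k$. After step (b), the middle level has at most $k$ variables. Since $2k>n$, at most one outer level has more than $k$. If neither does, we are finished. By symmetry, suppose level 2 does.

This level contains $H^+$, and $|H^+|\le k$, so a class is available whenever the loop needs one. The chosen class is minimal in all of level 2, since anything above a member of $H^+$ is itself in $H^+$. Moving it to level 1 therefore preserves (5). The class is not heavy, because all heavy classes of level 2 lie in $H^+$. So when the loop stops, level 2 has at most $k$ variables and more than $k-(2k-n)=n-k$. The other two levels together then have fewer than $k$.

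Conversely, suppose some level function has width at most $k$. Choose a median level, with at most $n/2$ variables above it and at most $n/2$ below it. Merge all higher levels into one, and all lower levels into another. This gives a level function $b^*:V\to\{0,1,2\}$ of width at most $k$. For the labelling that it induces, $H^+$ and $H^-$ lie in its outer levels, and $b^*$ is a candidate in step (b). So that labelling passes both tests, and the algorithm does not return *nil*.

There are at most $n/(2k-n)$ heavy classes, so it remains to implement step (b). Use the Boolean unknowns $[b(v)\ge1]$ and $[b(v)\ge2]$. Their consistency and all the conditions in (5) are implications between two unknowns. The labelling fixes some unknowns, and we propagate these values, stopping if there is a conflict. The objective $\sum_v([b(v)\ge1]-[b(v)\ge2])$ is linear. This is a minimum-weight closure problem, which is solved by one minimum cut computation [10]. ∎

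Theorems 7 and 8 together locate the threshold. They also determine the best approximation ratio when the number of blocks is fixed.

**Theorem 9** *The following statements hold, with the hardness claims resting on Theorem 2.*

*(a) Fix rationals $0<\alpha\le\beta<1$. Distinguishing $\mathrm{lw}(G)\le\alpha n$ from $\mathrm{lw}(G)>\beta n$ takes polynomial time if $\beta>1/2$, and is NP-hard if $\beta<1/2$.*

*(b) Fix an integer $q\ge3$ and $\varepsilon>0$. The least width of a decomposition with at most $q$ blocks can be approximated within $q/2+\varepsilon$ in polynomial time, and is NP-hard to approximate within $q/2-\varepsilon$.*

**Proof** Inputs of bounded size are solved by enumeration. For (a), apply Theorem 8 with $k=\lfloor\beta n\rfloor$, or Theorem 7 with $\varepsilon<\min\{\alpha,1/2-\beta\}$.

For (b), fix a small $\gamma>0$. Running *ThreeBlocks* for all $k$ between $(1/2+\gamma)n$ and $n$ gives width at most $\max\{\mathrm{lw}(G),\lceil(1/2+\gamma)n\rceil\}$. The optimum with $q$ blocks is at least $\max\{\mathrm{lw}(G),n/q\}$, which proves the upper bound.

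For the lower bound, take a decomposition of width at most $\gamma n$. Merge consecutive blocks, closing each group as soon as it has at least $n/q$ variables. This leaves at most $q$ blocks, each of size at most $(1/q+\gamma)n$. Theorem 7 thus gives a gap of $(1/2-\gamma)/(1/q+\gamma)$, which tends to $q/2$ as $\gamma\to0$. ∎

The margin $n/\log n$ in Theorem 8 cannot be reduced by a power of $n$ unless P = NP. The proof does not use Theorem 2.

**Theorem 10** *For every fixed $0<\gamma<1$, deciding whether $\mathrm{lw}(G)\le k$ is NP-hard on instances with $k\ge n/2+n^{1-\gamma}$.*

**Proof** We reduce from CLIQUE. Take a graph with $e$ edges and a clique size $q$. We may assume that the graph has at least $q\ge2$ vertices and that $\binom q2\le e$. Give each vertex weight $e+1$ and each edge weight 1. Let $N$ be the total weight, and let $J=q(e+1)+\binom q2\le N$.

Let $X$ consist of the vertices, the edges, an element $\top$ of weight $2N-J$, and an element $\bot$ of weight $N+J$. Its total weight is $4N$. Impose the constraints
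$$f(\bot)\le f(x)\le f(\top)\le f(\bot)+1\quad\text{for all }x,$$
and require that no edge lie higher than either of its ends.

A solution uses at most two levels. Both have weight $2N$ exactly when the upper level consists of $\top$ and other elements of total weight $J$. Such elements must be $q$ vertices and $\binom q2$ edges among them. So an even split exists if and only if there is a $q$-clique. Otherwise every solution has a level of weight at least $2N+1$.

Apply Theorem 6 with $L=1$, taking $W_x$ to be $W$ times the weight of $x$, where $W=\max\{\ell+2,\lceil(10N)^{1/\gamma}\rceil\}$. Put $k=(2N+1)W-1$. A clique gives width at most $2NW+\ell\le k$. Without a clique, every decomposition has width above $k$. Finally, $n=4NW+\ell\le5NW$, so
$$k-n/2\ge W/2\ge5NW^{1-\gamma}\ge n^{1-\gamma}.\qquad∎$$

## 5 COMPARISON WITH BANDWIDTH

The *bandwidth* of a DAG is the minimum, over its topological orders, of the largest distance between a parent and a child. Computing it is NP-hard [6], and its parameterized version is XNLP-complete even on directed trees [2]. Hopkins showed that it is at most $2\,\mathrm{lw}(G)-1$. One might therefore expect a tractable range for bandwidth like the one in Theorem 8. There is none at any fixed fraction of $n$.

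**Theorem 11** *Given Theorem 2, for every fixed $0<\varepsilon<1/2$ it is NP-hard to distinguish DAGs of bandwidth at most $\varepsilon n$ from DAGs of bandwidth above $(1-\varepsilon)n$.*

**Proof** Take $Q$ from Theorem 5 with $\delta\le\varepsilon/4$. Replace each $x\in X$ by $W$ copies. For each arc $(x,y)$, including loops, add a new path $p_0\to p_1\to\dots\to p_L$. Add arcs from $p_0$ to all copies of $y$, and from $p_L$ to all copies of $x$. The copies are sinks, so this graph is a DAG. Let $\ell$ be the number of path variables, and take $W=(\ell+1)/\delta$, so that $\ell\le\delta n$.

Suppose $Q$ is positive, with witness $f$. Give the copies of $x$ the label $f(x)$. On the path for $(x,y)$, give $p_0$ the label $\min\{f(x),f(y)\}$, which is $f(y)$ or $f(y)-1$. Let the labels rise along the path in steps of 0 or 1, ending with $f(x)$ at $p_L$. Every arc of the DAG now raises the label by 0 or 1, and each label occurs at most $2\delta n$ times. Sort the variables by label, breaking ties topologically. This order has width at most $4\delta n$.

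Suppose $Q$ is negative, and take any topological order. Its first $\lceil2\delta n\rceil$ positions contain at least $\delta n\ge\delta|X|W$ copies. These represent a set $B\subseteq X$ of size at least $\delta|X|$. The last $\lceil2\delta n\rceil$ positions likewise represent a set $C$ of size at least $\delta|X|$.

Some arc $(x,y)$ of $Q$ goes from $B$ to $C$. Its variable $p_0$ is an ancestor of every copy of $x$, so its position is below $2\delta n$. It is also a parent of a copy of $y$ whose position is above $n-2\delta n$. Hence the order has width above $(1-4\delta)n$. ∎

## 6 DISCUSSION

Given the hardness of sparsest cut and P ≠ NP, our results limit both components of a branch-and-bound method for layerwidth. No polynomial-time search always finds a decomposition of width at most $(1/2-\varepsilon)n$, even when one of width $\varepsilon n$ exists. No polynomial-time admissible heuristic always returns a lower bound above $\varepsilon n$, even when the layerwidth exceeds $(1/2-\varepsilon)n$. For widths of at least $(1/2+\varepsilon)n$, in contrast, a constant number of minimum cuts decides the problem exactly.

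Our hard instances have large layerwidth in absolute terms, so they say nothing about recognizing DAGs of a fixed small layerwidth. We also leave open the boundary case $\beta=1/2$ of Theorem 9(a), and how fast $\varepsilon$ may decrease with $n$ in Theorem 7. Finally, the proof of Theorem 5 depends on direction, since the label of a queue is allowed to fall by any amount in one move. We do not know whether Theorem 11 holds for undirected bandwidth.
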